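# The Minimax Width of Uniform Confidence Bands in Sparse Additive Models with Pairwise Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax width of a uniform confidence band for $f_1$ in the model $Y=f_1(X_1)+\dots+f_p(X_p)+\varepsilon$ with uniform, pairwise independent covariates. The components have $m\ge1$ bounded derivatives, at most $s\le n$ nuisance components are active, $p$ is polynomial in $n$, and the errors are sub-Gaussian. The width is
$$n^{-m/(2m+1)}+(s/n)^{m(2m+1)/(2m+2)}.$$
If $X_1$ is independent of the whole vector of other covariates, the second term becomes $(s/n)^m$. A bound on the conditional density of $X_1$ interpolates between the two cases. The lower bound uses an explicit, known design that has the same additive Gram matrices as an independent design. For $m=2$, the univariate width is attainable up to $s=n^{19/25}$ and no further, again up to logarithmic factors.

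## 1. Introduction

The additive model
$$Y=f_1(X_1)+\dots+f_p(X_p)+\varepsilon\tag{1.1}$$
replaces one function of $p$ variables by $p$ functions of one variable. For fixed $p$ and regular designs, Stone (1985) obtained univariate rates of convergence. Horowitz, Klemelä and Mammen (2006) showed that $f_1$ can be estimated asymptotically as well as by an oracle who knows the other components.

When $p$ grows and $s$ components are active, estimation in mean square is well understood. For smoothness $m$, independent covariates and polynomial $p$, the minimax squared error is of order $sn^{-2m/(2m+1)}$ (Raskutti, Wainwright and Yu, 2012). Ferrere, Gamboa and Loubes (2026) treat growing dimension with an unknown joint density bounded above and below. Confidence bands for $f_1$ have been constructed under much stronger restrictions on $s$. These constructions often describe the design through the Gram matrix of an additive dictionary, and hence through its bivariate marginals.

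Our aim is to find the limit of any theory of this kind. Its most favorable case is pairwise independence: the regressions of functions of $X_1$ on the other covariates' centered dictionaries vanish, and the orthogonal score is known. We show that bands can nevertheless be wider, by a power of $n$, than under full independence. The reason is that the part of the nuisance function that cannot be learned may concentrate on a thin slice of values of $X_1$. We compute the resulting width up to logarithms and give an estimator that attains it.

Our starting point is Bach, Klaassen, Kueck and Spindler (2020), who construct sieve bands from orthogonal scores. They allow eigenvalues of order $1/\varsigma_n$, as local bases require, and their growth conditions contain powers of $\varsigma_n$. For $m=2$, with about $n^{1/5}$ splines per covariate, these conditions admit at most about $n^{1/5}$ active components. In our setting, this range extends to $n^{19/25}$ but not beyond. We also show that their requirement that $\varsigma_n$ times the number of nonzero coefficients be small relative to $n$ cannot be dropped for regression functions with bounded second moment. Their theorem allows correlated designs and heavier tails, which our upper bound does not cover.

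Gregory, Mammen and Wahl (2021) prove oracle equivalence in supremum norm for fewer than $\sqrt n$ active components. Their design conditions also concern bivariate marginals. Without sparsity, Wahl (2014) bounds the mean squared error of one component with a remainder of order $p(p/n)^{2m}$, up to logarithms. The same quantity, with $s$ for $p$, drives our rates. Lu, Kolar and Liu (2020) impose conditions on trivariate densities, which are of a different type from those studied here.

For general local functionals, the bound of Chernozhukov, Newey and Singh (2023) requires the mean squared error of the nuisance estimator to be small relative to the bandwidth. For $m=2$ this means $s\ll n^{3/5}$. We go further by splitting the nuisance error into a logarithmically bounded part and a part whose mean square is far below the minimax risk. In sparse linear regression, Cai and Guo (2017) found a barrier near $s=\sqrt n$ that is caused by an unknown design covariance. Our barrier persists when the design is known.

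### 1.1 Organization of the Paper

Section 2 motivates and states the problem. Section 3 describes the estimator. Section 4 contains the results and Section 5 their proofs. Appendix A turns nuisance bounds into uniform bounds, and Appendix B analyzes the nuisance estimator.

### 1.2 Notation

We write $L=\log n$, $\mathbb E_n$ for the sample mean, and $[y]_M$ for $y$ clipped to $[-M,M]$. The norm $\|\cdot\|_{P,2}$ is that of $L^2(P)$, and TV is total variation distance. Constants $c,C,n_0$ depend only on the fixed numbers $m,\kappa,\alpha$ below, and $n\ge n_0$ throughout. We fix a $C^\infty$ function $\phi$ supported in $[1/8,7/8]$ with $\int\phi=0$ and $\phi=1$ on $[1/4,1/2]$.

## 2. Setting

### 2.1 Motivation and Illustration

Let $K$ be prime, and let $A,D$ be independent and uniform on $\mathbb Z/K\mathbb Z$. The variables $X_j=A+jD$ are pairwise independent (Joffe, 1974). If $G$ sums to zero, then
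$$\frac1K\sum_{j=0}^{K-1}G(X_j-j\delta)=G(A)\,\mathbf 1\{D=\delta\}.$$
This identity underlies the inversion of the finite Radon transform (Matúš and Flusser, 1993). It shows that an additive function can vanish outside a small set of values of $D$. We will tie $D$ to the covariate of interest.

The following heuristic predicts the rate. With $n$ observations, one can resolve about $n/s$ coefficients per active component. The unresolved part has mean square $\eta=s(s/n)^{2m}$. If it sits in a slice of probability $1/d$, it acts there as noise with variance $d\eta$. The slice contains $n/d$ observations, so the squared error is $d^2\eta/n$. Balancing this against the squared bias $d^{-2m}$ gives the rate in the abstract.

### 2.2 Formal Setting

We observe $n$ i.i.d. copies $(Y_i,X_i)$ from (1.1), with $X\in[0,1]^p$. Write $X_{-1}=(X_2,\dots,X_p)$, $f_{-1}=\sum_{j\ge2}f_j$ and $\xi=f_1(X_1)+\varepsilon$. For an integer $m\ge1$, let
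$$\mathcal H^m=\Big\{f\in C^m[0,1]:\ \int_0^1 f=0,\ \max_{0\le r\le m}\|f^{(r)}\|_\infty\le1\Big\}.$$
At most $s$ nuisance components are nonzero. The parameter $\Lambda\in[1,\infty]$ bounds the conditional density of $X_1$ given $X_{-1}$.

Call $u=\sum_{j\ge2}u_j(x_j)$ *centered additive* if $\int u_j=0$ for all $j$. For uniform, pairwise independent covariates,
$$\mathbb E[u(X)\mid X_1]=0,\qquad \|u\|_{P,2}^2=\sum_{j\ge2}\int u_j^2.\tag{2.1}$$

Fix $\alpha\in(0,1/2)$. A band $[\hat l,\hat u]$ is *honest* over a class $\mathcal P$ if it contains $f_1$ on all of $[0,1]$ with probability at least $1-\alpha$ under every $P\in\mathcal P$. The minimax width is
$$W_n(\mathcal P)=\inf_{\text{honest bands}}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\hat u-\hat l\|_\infty .$$

## 3. Estimation

### 3.1 Estimation and Algorithm

Divide $[0,1]$ into $d$ equal cells. Let $g=(g_l)_{l\le md}$ be the orthonormal basis of piecewise Legendre polynomials of degree less than $m$, and let $\hat Q=\mathbb E_n[g(X_1)g(X_1)^T]$. The oracle least squares estimator is
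$$\bar f_1(x)=g(x)^T\hat Q^{-1}\,\mathbb E_n[g(X_1)\xi].$$
A generalized inverse is used if $\hat Q$ is singular.

Suppose $s\le n/L^7$. Let $T=\lceil2L\rceil$, let $R$ be the smallest odd integer above $24L$, and set
$$N=\Big\lfloor\frac{n}{5R(T+1)}\Big\rfloor,\quad k=\Big\lfloor\frac N{sL^4}\Big\rfloor,\quad B=8\sqrt L,\quad \eta_n=L^{12m}\Big\{s\Big(\frac sn\Big)^{2m}+\frac sn\Big\}.$$
Let $\mathcal V_k$ be the space of piecewise polynomials of degree less than $m$ on $k$ equal cells that have integral zero. Let $\Pi$ be the $L^2[0,1]$ projection onto $\mathcal V_k$, with kernel $H$.

We use two types of loss, where $I$ ranges over the $d$ cells:
$$\ell^0(y,x_1)=(|y|-B)_+^2,\qquad \ell^I(y,x_1)=y^2\,\mathbf 1\{x_1\in I\}.$$
Finally, put $q=2\log(ep)$, $\Psi(\vartheta)=\|\vartheta\|_q^2/2$, $\gamma=L^{-3}$ and $\mu=\gamma/(2eq)$.

**Subroutine UPDATE$(\tilde f,\ell)$.** The input is $\tilde f=\sum_{j\ge2}\tilde f_j$ with $\tilde f_j\in\mathcal V_k$. The subroutine uses two fresh batches of $N$ observations.

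1. On the first batch, compute for every $j\ge2$
$$u_j(y)=\tilde f_j(y)+\frac1N\sum_i H(y,X_{ij})\{Y_i-\tilde f(X_i)\}.$$
2. Let $\hat S$ index the $s$ largest norms $\|u_j\|_\infty$. For $w\in\mathbb R^{p-1}$, with $0/0=0$, define
$$u^w=\sum_{j\in\hat S}u_j+\sum_{j\ge2}w_j\frac{u_j}{\|u_j\|_\infty}.$$
3. On the second batch, put $\ell_i(w)=\ell(Y_i-u^w(X_i),X_{i1})$. Starting from $\vartheta^{(1)}=0$, iterate
$$w^{(i)}=\nabla\Psi(\vartheta^{(i)}),\qquad\vartheta^{(i+1)}=\vartheta^{(i)}-\mu\nabla\ell_i(w^{(i)}).$$
4. Return $u^{\bar w}$, where $\bar w=N^{-1}\sum_iw^{(i)}$.

The estimator has a local and a global version, with
$$v=L^{-3}+d\eta_n\ \ \text{(local)},\qquad v=L+(\Lambda\wedge d)\eta_n\ \ \text{(global)}.\tag{3.1}$$
In both, let $M=\sqrt{vn/(dL)}$.

**Algorithm 1.**

1. Split the sample into two halves. From the first, form $R$ disjoint groups, each with $2(T+1)$ batches.
2. In each group, start from zero and apply UPDATE $T$ times with loss $\ell^0$. Call the result $\tilde f$.
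3. In each group and for each cell $I$, let $\hat f^I=\tilde f$ in the global version. In the local version, let $\hat f^I=\mathrm{UPDATE}(\tilde f,\ell^I)$, using the last two batches for all $I$.
4. For $g_l$ supported on $I$, average $g_l(X_1)[Y-\hat f^I(X)]_M$ over the second half. Take the median over the $R$ groups.
5. Exchange the halves and repeat. Average the two results, weighted by the sizes of the evaluation halves, to obtain $\hat\theta$. Return $\hat f_1=g^T\hat Q^{-1}\hat\theta$.

### 3.2 Remarks on the Construction

The estimates $u_j$ are unbiased for $\Pi f_j$ and heavily undersmoothed. Their sum over the true support is accurate in every slice, but this support cannot be recovered. The subroutine instead competes with that sum under the loss $\ell^0$, which penalizes only large residuals.

Repeated correction of residuals on fresh samples appears in Krieg (2019). The online iteration is the $p$-norm algorithm (see Gentile, 2003). We analyze it by the small-loss argument used in Srebro, Sridharan and Tewari (2010).

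## 4. Main Results

Fix $\kappa\ge1$, and let $1\le s\le n$ and $s<p\le n^\kappa$.

**Assumption A.1.**
(i) All $f_j$ lie in $\mathcal H^m$, and at most $s$ of $f_2,\dots,f_p$ are nonzero.
(ii) $\mathbb E[e^{t\varepsilon}\mid X]\le e^{t^2/2}$ for all real $t$.

**Assumption A.2.**
(i) $X_1,\dots,X_p$ are uniform on $[0,1]$ and pairwise independent.
(ii) If $\Lambda<\infty$, then $X_1$ has a conditional density given $X_{-1}$ that is bounded by $\Lambda$.

Let $\mathcal P_n(s,\Lambda)$ be the resulting class. Assumption A.1(ii) allows heteroskedasticity. The case $\Lambda=1$ means that $X_1$ is independent of $X_{-1}$, and $\Lambda=\infty$ means pairwise independence alone. Define
$$\rho_n(s,\Lambda)=\min\Big\{\Lambda^{\frac m{2m+1}}\Big(\frac sn\Big)^m,\ \Big(\frac sn\Big)^{\frac{m(2m+1)}{2m+2}}\Big\}.$$

**Theorem 1.** *For all $s,p$ as above and all $\Lambda\in[1,\infty]$:*

*(i)* $W_n(\mathcal P_n(s,\Lambda))\ge c\big\{(L/n)^{m/(2m+1)}+L^{-m-1}\rho_n(s,\Lambda)\big\}$. *This holds already for standard normal errors independent of $X$ and a single known design, which depends on $n,s,p,\Lambda$.*

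*(ii)* $W_n(\mathcal P_n(s,\Lambda))\le C\big\{(L^2/n)^{m/(2m+1)}+L^{7m}\rho_n(s,\Lambda)\big\}$. *For $\Lambda=\infty$, the factor $L^2$ can be replaced by $L$.*

The upper bound follows from a comparison with the oracle.

**Theorem 2.** *Let $s\le n/L^7$ and $1\le d\le n/L^6$. Under Assumptions A.1 and A.2, either version of Algorithm 1 satisfies, with probability at least $1-C/n$,*
$$\|\hat f_1-\bar f_1\|_\infty\le C\sqrt{vdL/n},$$
*where $v$ is given by (3.1). If $d\eta_n\le L^{-3}$, the bound for the local version is $CL^{-1}\sqrt{d/n}$.*

**Comment 4.1 (The threshold).** Let $s^*=n^{1-(2m+2)/(2m+1)^2}$. Then
$$\rho_n(s,\infty)=n^{-m/(2m+1)}(s/s^*)^{m(2m+1)/(2m+2)}.$$
Under pairwise independence, the width has exactly the oracle order $(L/n)^{m/(2m+1)}$ for $s\le s^*L^{-C}$. It has strictly larger order for $s\ge s^*L^{C}$. Up to logarithms, the thresholds are as follows.

| Design | $m=1$ | $m=2$ |
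|---|---|---|
| Pairwise independent ($\Lambda=\infty$) | $n^{5/9}$ | $n^{19/25}$ |
| $X_1$ also independent of $X_{-1}$ ($\Lambda=1$) | $n^{2/3}$ | $n^{4/5}$ |

At the second threshold, $s=n^{2m/(2m+1)}$, pairwise independence gives only $n^{-m/(2m+2)}$. This is the rate for a function of two variables. We do not determine the optimal logarithmic factors, and the estimator uses $m$, $s$ and, in the global version, $\Lambda$.

**Comment 4.2 (Conditions on the Gram matrix).** Under A.2(i), a centered additive dictionary has the same Gram matrix as under independence. Each auxiliary residual of Bach et al. (2020) is then a function of $X_1$ alone. Their eigenvalues, auxiliary coefficients and mixed moments therefore take the same values as under independence. No condition on these quantities that admits independent uniform covariates can exclude the design in Theorem 1(i).

**Comment 4.3 (Integrated loss).** The loss caused by pairwise independence disappears in mean square. Let $\check\theta_l$ be the plain average of $g_l(X_1)\{Y-\tilde f(X)\}$ over the second half, using one group's $\tilde f$. It is unbiased for $\int g_lf_1$ by (2.1). Lemma 4 with a single cell, together with $\sum_lg_l^2\le Cd$, gives
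$$\mathbb E\int(g^T\check\theta-f_1)^2\le C\{d^{-2m}+d(L+\eta_n)/n\}.$$
Up to logarithms, the $L^2$ rate $n^{-m/(2m+1)}+(s/n)^m$ is thus attainable on all of $\mathcal P_n(s,\infty)$.

Our last result measures sparsity by the number of coefficients, as Bach et al. (2020) do. Let $Z$ collect the variables $\phi(dX_j-b)$ for $1\le j\le p$ and $0\le b<d$. Under A.2(i), $\mathbb E[ZZ^T]$ is $d^{-1}\int\phi^2$ times the identity, so $\varsigma_n=d$ in their notation.

**Theorem 3.** *Consider $Y=\beta^TZ+\varepsilon$ with independent standard normal errors, $\|\beta\|_0\le s_1$ and $\mathbb E(\beta^TZ)^2\le1$. There is a constant $C_0$ with the following property. If $d\le\sqrt n$ and $p\ge s_1\ge C_0n/d$, then for some known design satisfying A.2(i), the minimax width for $f_1$ is at least $c\min\{d/\sqrt n,\,1/d\}$.*

**Comment 4.4.** For $L\ll d\ll(n/L)^{1/3}$, this exceeds the usual width $\sqrt{dL/n}$. Hence the condition $s_1\varsigma_n=o(n)$, which is implied by Assumption A.2(v) of Bach et al. (2020), cannot be dropped in this class. Our normalization differs from theirs. They bound the Euclidean norm of the coefficients, which here would force $\mathbb E(\beta^TZ)^2=O(1/d)$. Theorem 3 makes no claim for that smaller class.

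## 5. Proofs

We first define the design. Let $J,\lambda\ge1$ be integers and let $K$ be prime. Let $V,U_0,A_a,U_{a,j}$ be independent and uniform on $[0,1)$, for $1\le a\le J$ and $0\le j<K$. Put $D=\lfloor KV\rfloor$ and
$$X_1=\frac{\lfloor\lambda V\rfloor+U_0}{\lambda},\qquad X_{a,j}=A_a+\frac{jD+U_{a,j}}K \pmod 1.\tag{5.1}$$
Any remaining covariates are independent uniforms. The terms $U_{a,j}$ play the same role as in randomized orthogonal arrays (Owen, 1992).

In this section, $k$ denotes an integer with $1\le k\le K/8$. For $0\le b<k$, let $\phi_b(y)=\phi(ky-b)$ on $[0,1)$, extended periodically. For $\omega=(a,\delta,b)$ with $0\le\delta<K$, define the centered additive function
$$F_\omega(x)=\frac1K\sum_{j=0}^{K-1}\phi_b\Big(x_{a,j}-\frac{j\delta}K\Big).$$

**Lemma 1.** *The design (5.1) satisfies Assumption A.2 with $\Lambda=\lambda$. Conditionally on $V$ and $(A_a)$:*

*(i) If $D=\delta$ and $kA_a-b\in[1/4,3/8]$, then $F_\omega(X)=1$.*

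*(ii) If $D=\delta$ and $\lfloor kA_a\rfloor\ne b$, then $F_\omega(X)=0$.*

*(iii) If $D\ne\delta$, then $F_\omega(X)$ has second moment at most $Ck/K^3$.*

*Proof.* Each $X_{a,j}$ is uniform given all underlying variables except $A_a$. It is therefore independent of $X_1$, of the other blocks, and of $X_{a,j'}-X_{a,j}$ modulo one. For $j'\ne j$, this difference is uniform, because $(j'-j)D$ is uniform modulo $K$ and $U_{a,j'}$ is uniform. This proves pairwise independence. The variable $X_1$ is uniform, and its density given $(V,X_{-1})$ is at most $\lambda$.

If $D=\delta$, every argument of $\phi_b$ lies in $[A_a,A_a+1/K]$. Since $k/K\le1/8$, parts (i) and (ii) follow from the shape of $\phi$.

If $D\ne\delta$, the arguments are independent and uniform on $K$ arcs that tile the circle. The mean of $F_\omega(X)$ is thus $\int_0^1\phi_b=0$. At most $2K/k$ arcs meet the support of $\phi_b$, and on each arc $\phi_b$ varies by at most $Ck/K$. The variance is therefore at most $K^{-2}(2K/k)(Ck/K)^2$. ∎

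### Proof of Theorem 1

For (i) we use the method of two mixtures (see Tsybakov, 2009). Let $Q_0,Q_1$ be mixtures of laws of the sample whose priors put mass $1-o(1)$ on the class. Suppose $f_1=0$ under $Q_0$ and $\|f_1\|_\infty\ge\theta$ under $Q_1$.

An honest band contains the zero function with $Q_0$-probability at least $1-\alpha-o(1)$. It contains a point of absolute height at least $\theta$ with $Q_1$-probability at least $1-\alpha-o(1)$. If both events occur, its width is at least $\theta$. Hence
$$W_n\ge\theta\{1-2\alpha-\mathrm{TV}(Q_0,Q_1)-o(1)\}.\tag{5.2}$$

**Step 1: The univariate term.** This step is classical and works for any admissible design. Let $f_{-1}=0$, $d=\lceil(n/L)^{1/(2m+1)}\rceil$ and $\theta=c_1d^{-m}$. Under $Q_1$, let $f_1(x)=\theta\phi(dx-b)$ with $b$ uniform on $\{0,\dots,d-1\}$.

The $d$ likelihood ratios are uncorrelated under $Q_0$, since the bumps have disjoint supports. Each has second moment at most $\exp(Cn\theta^2/d)\le n^{Cc_1^2}$. The $\chi^2$ divergence is thus at most $n^{Cc_1^2}/d$, which tends to zero for small $c_1$. Now (5.2) gives the first term of (i).

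**Step 2: Parameters.** Write $\rho_n=\rho_n(s,\Lambda)=d_*^{-m}$. By the definition of $\rho_n$,
$$(\Lambda\wedge d_*)\,d_*^{2m+1}=(n/s)^{2m+1},\qquad d_*^{2m+1}\ge(n/s)^{9/4}.\tag{5.3}$$
By Step 1, we may assume $d_*^{2m+1}\le n$. This implies $s\ge n^{5/9}$.

Let $J=\lceil32L\rceil$, choose a prime $K\in[s/(2J),s/J]$, and put
$$k=\lceil4n/K\rceil,\qquad d=\lceil d_*\rceil,\qquad\lambda=\min\{\lfloor\Lambda\rfloor,d\},\qquad K_\lambda=\lceil K/\lambda\rceil.$$
Then $JK\le s$, $k\le CLn/s$ and $k/K\le CL^2n/s^2\to0$. Also $\lambda\le2n^{1/3}\le K$, so $K_\lambda\le2K/\lambda$. We use the design (5.1).

**Step 3: The prior.** Under both hypotheses, let
$$f_{-1}=\tau\sum_\omega\zeta_\omega F_\omega,\qquad \tau=\frac{c_2K}{k^m\sqrt{K_\lambda L}}.$$
The sum runs over $\omega=(a,\delta,b)$ with $\delta<K_\lambda$, and the $\zeta_\omega$ are independent standard normal. The components are
$$f_{a,j}(y)=\frac\tau K\sum_{\delta<K_\lambda}\sum_b\zeta_{a,\delta,b}\,\phi_b(y-j\delta/K).$$
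For each $y$ and $\delta$, at most one $b$ contributes. Thus, for $r\le m$, the variable $k^{m-r}f_{a,j}^{(r)}(y)$ is centered normal with standard deviation at most $Cc_2/\sqrt L$.

Choose $c_2$ small. By a union bound, with probability $1-o(1)$ all these variables are at most $1/2$ in absolute value on a grid of mesh $n^{-3}$, and $\max|\zeta_\omega|\le L$. The latter bound makes them Lipschitz in $y$ with constant $Ck\sqrt{K_\lambda L}\le Cn^2$. Hence all $f_{a,j}$ lie in $\mathcal H^m$ with probability $1-o(1)$.

Under $Q_0$ let $f_1=0$. Under $Q_1$ let $f_1(x)=\theta\phi(dx)$, where $\theta=c_1L^{-m-1}d^{-m}$.

**Step 4: Every observation has a cell of its own.** Call block $a$ *good* for observation $i$ if two conditions hold:

- The fractional part of $kA_{ia}$ lies in $[1/4,3/8]$.
- No other observation has the same pair $(D_i,\lfloor kA_{ia}\rfloor)$.

Since $n/K\ge J$, Chernoff's bound shows that each value of $D$ occurs at most $2n/K\le k/2$ times, except with probability $Ke^{-J/3}\le1/n$. Given such values $(D_i)$, the blocks are good for $i$ independently, each with probability at least $1/16$.

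Let $\mathcal E$ be the event that every observation has a good block. Then $P(\mathcal E^c)\le1/n+ne^{-J/16}\le2/n$. On $\mathcal E$, let $\omega(i)=(a,D_i,\lfloor kA_{ia}\rfloor)$, where $a$ is the first good block. These indices are distinct. They and $\mathcal E$ are determined by the $\sigma$-field $\mathcal G$ generated by all $V_i$ and $A_{ia}$.

**Step 5: Hiding $f_1$ in the nuisance function.** Let $\mathcal I=\{i:V_i<1/\lambda\}$ and $h_i=\theta\phi(dX_{i1})$. Since $d\ge\lambda$, we have $h_i=0$ for $i\notin\mathcal I$. For $i\in\mathcal I$ we have $D_i<K_\lambda$, so $\omega(i)$ occurs in the prior.

On $\mathcal E$, Lemma 1(i) and (ii) give, for every observation $i'$,
$$h_{i'}=\sum_{i\in\mathcal I}h_iF_{\omega(i)}(X_{i'})-e_{i'},\qquad e_{i'}=\sum_{i\in\mathcal I:\,D_i\ne D_{i'}}h_iF_{\omega(i)}(X_{i'}).$$
Condition on all variables underlying the design. Passing from $Q_0$ to $Q_1$ then amounts to shifting $\zeta_{\omega(i)}$ by $h_i/\tau$ and $\varepsilon_i$ by $-e_i$. This is a shift of a standard normal vector. The conditional total variation distance is at most its length,
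$$\Big(\tau^{-2}\sum_ih_i^2+\sum_ie_i^2\Big)^{1/2}.$$

Given $\mathcal G$, each $h_i$ depends only on $U_{i0}$. The $h_i$ are therefore conditionally independent of each other and of the nuisance covariates. They are centered because $\int\phi=0$. Cross terms vanish, and Lemma 1(iii) yields, on $\mathcal E$,
$$\sum_{i'}\mathbb E[e_{i'}^2\mid\mathcal G]\le\frac{Cnk}{K^3}\sum_i\mathbb E[h_i^2\mid\mathcal G]\le\frac{Ck^2}{K^2}\sum_i\mathbb E[h_i^2\mid\mathcal G].$$
Since $\mathbb E\sum_ih_i^2\le Cn\theta^2/d$, we obtain
$$\mathrm{TV}(Q_0,Q_1)\le\frac2n+C\Big\{\frac{n\theta^2}{d\tau^2}+\frac{n\theta^2k^2}{dK^2}\Big\}^{1/2}.$$

Now $n/\tau^2\le CLk^{2m+1}/\lambda$ and $\lambda\ge(\Lambda\wedge d_*)/2$. By (5.3),
$$\frac{n\theta^2}{d\tau^2}\le Cc_1^2\frac{(n/s)^{2m+1}}{\lambda d^{2m+1}}\le Cc_1^2,$$
and
$$\frac{n\theta^2k^2}{dK^2}\le Cn\Big(\frac sn\Big)^2\frac{L^4n^2}{s^4}=\frac{CL^4n}{s^2}\to0.$$
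For small $c_1$, (5.2) gives $W_n\ge c\theta\ge cL^{-m-1}\rho_n$. This proves (i).

**Step 6: The upper bound.** If $s>n/L^7$, then $\rho_n\ge(s/n)^m\ge L^{-7m}$, and the band $[-1,1]$ suffices.

Otherwise, use the local version if $\Lambda=\infty$ and the global version if $\Lambda<\infty$. Put $L'=L$ in the first case and $L'=L^2$ in the second. Take
$$d=\big\lfloor\min\{(n/L')^{1/(2m+1)},d_*\}\big\rfloor .$$
If $s/n\ge n^{-1/(2m)}$, then $s/n\le s(s/n)^{2m}$. If not, then $ds/n\le n^{-c}$. In both cases,
$$(\Lambda\wedge d)\eta_n\le1+2L^{12m}(\Lambda\wedge d)\,n(s/n)^{2m+1}.$$
By (5.3), $(\Lambda\wedge d)\,d\,(s/n)^{2m+1}\le\rho_n^2$. Theorem 2 and (5.5) below therefore give
$$\|\hat f_1-f_1\|_\infty\le C\big\{d^{-m}+\sqrt{dL'/n}+L^{6m+1/2}\rho_n\big\}$$
with probability at least $1-C/n$. The band centered at $\hat f_1$ with this deterministic radius proves (ii). ∎

### Proof of Theorem 2

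The matrix $\hat Q$ is block diagonal with $m\times m$ blocks. By Bernstein's inequality, its entries are within $C\sqrt{dL/n}=o(1)$ of those of the identity, with probability at least $1-C/n$. On this event, for every vector $a$,
$$\|g^T\hat Q^{-1}a\|_\infty\le C\sqrt d\,\|a\|_\infty.\tag{5.4}$$
Lemma 4 verifies the hypothesis of Lemma 2. Combining Lemma 2 with (5.4) proves the theorem. ∎

We also record the oracle bound used above. Let $\theta_0=\int gf_1$, so that $\|f_1-g^T\theta_0\|_\infty\le Cd^{-m}$. The variables $g_l(\xi-g^T\theta_0)$ are centered. Their $r$-th absolute moments are at most $C\,r!\,(C\sqrt d)^{r-2}$ for $r\ge2$. Bernstein's inequality and (5.4) give, with probability at least $1-C/n$,
$$\|\bar f_1-f_1\|_\infty\le C\{d^{-m}+\sqrt{dL/n}\}.\tag{5.5}$$

### Proof of Theorem 3

Let $C_1=8/(1-2\alpha)$ and $C_0=2C_1$. Choose a prime $K\in[C_1n/d,2C_1n/d]$. Let $X_1,\dots,X_K$ be the $K$ terms of a single block of (5.1), so that the covariate of interest now belongs to the progression. The other covariates are independent uniforms. Lemma 1 applies to this block with $k=d\le K/8$.

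Compare the regression functions $0$ and
$$f=\theta\sum_{j=1}^K\phi(dX_j)=\theta KF_{(1,0,0)},\qquad\theta=c_1\min\{d/\sqrt n,1/d\}.$$
The latter has $K\le s_1$ nonzero coefficients, and $\mathbb Ef^2\le C\theta^2K/d\le1$ for small $c_1$.

With probability at least $1-n/(Kd)\ge1-1/C_1$, no observation has both $D=0$ and $A_1<1/d$. On this event, Lemma 1(ii) and (iii) bound the conditional mean of $\sum_if(X_i)^2$ by $Cn\theta^2d/K\le Cc_1^2$. The total variation distance is thus at most $1/C_1+Cc_1$, and (5.2) completes the proof. ∎

## Appendix A. From Errors on Slices to Uniform Bounds

Write $\mathbf 1_I=\mathbf 1\{X_1\in I\}$. Since $|\xi|\le1+|\varepsilon|$, Assumption A.1 gives
$$\mathbb E(|\xi|-B/2)_+^2\le n^{-4}.\tag{A.1}$$

**Lemma 2.** *Under the conditions of Theorem 2, suppose that $d\,\mathbb E[(f_{-1}-\hat f^I)^2\mathbf 1_I]\le Cv$ for every cell $I$. The expectation is over the training group and a new observation. Then, with probability at least $1-C/n$,*
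$$\|\hat\theta-\mathbb E_n[g(X_1)\xi]\|_\infty\le C\sqrt{vL/n}.$$

*Proof.* It suffices to treat one evaluation half. Fix $I$ and put $e=f_{-1}-\hat f^I$. Call a group *accurate* if $d\,\mathbb E[e^2\mathbf 1_I]\le4Cv$ given its data. By Markov's and Hoeffding's inequalities, more than half of the groups are accurate, except with probability $\exp(-R/8)\le n^{-3}$.

Condition on an accurate group and let $\Gamma=[\xi+e]_M-[\xi]_M$. Then $|\Gamma|\le\min\{|e|,2M\}$ and
$$|\Gamma-e|\le(|e|-M/2)_++2(|\xi|-M/2)_+\le\frac{e^2}{2M}+2(|\xi|-M/2)_+ .$$
We have $M\ge L\ge B$, because $v\ge L^{-3}$ and $d\le n/L^6$.

Let $g_l$ be supported on $I$, so that $|g_l|\le C\sqrt d\,\mathbf 1_I$. By (2.1), $\mathbb E[g_le]=0$. Using (A.1), we obtain
$$|\mathbb E[g_l\Gamma]|\le C\Big\{\frac v{\sqrt d\,M}+\frac{\sqrt d}{n^2}\Big\},\qquad\mathbb E[g_l^2\Gamma^2]\le Cv,\qquad|g_l\Gamma|\le C\sqrt d\,M.$$
By Bernstein's inequality, except with probability $n^{-3}$, the average of $g_l\Gamma$ over the evaluation half is at most
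$$C\Big\{\frac v{\sqrt d\,M}+\frac{\sqrt d}{n^2}+\sqrt{\frac{vL}n}+\frac{\sqrt d\,ML}n\Big\}\le C\sqrt{\frac{vL}n}$$
in absolute value.

By (A.1), $[\xi_i]_M=\xi_i$ for all $i$, except with probability $n^{-3}$. Take a union bound over cells, basis functions and groups. For each $l$, a majority of the group averages then lie within $C\sqrt{vL/n}$ of the average of $g_l\xi$. So does their median. ∎

## Appendix B. Estimation of the Nuisance Function

We use two known inequalities (see Dümbgen, van de Geer, Veraar and Wellner, 2010). First, for $q\ge2$,
$$\Psi(\vartheta+z)\le\Psi(\vartheta)+\nabla\Psi(\vartheta)^Tz+\tfrac{q-1}2\|z\|_q^2.\tag{B.1}$$
Second, Nemirovski's inequality states that independent centered vectors $z_i\in\mathbb R^r$, $r\ge3$, satisfy
$$\mathbb E\Big\|\sum_iz_i\Big\|_\infty^2\le2e\log r\sum_i\mathbb E\|z_i\|_\infty^2.\tag{B.2}$$

**Lemma 3.** *In UPDATE, with either type of loss, condition on the input and the first batch. Let $\mathcal R(w)=\mathbb E\,\ell(Y-u^w(X),X_1)$. Then, for every $w$,*
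$$(1-\gamma)\,\mathbb E\mathcal R(\bar w)\le\mathcal R(w)+\frac{eq\|w\|_1^2}{\gamma N}.$$

*Proof.* Both losses are convex in $y$ and satisfy $(\partial_y\ell)^2=4\ell$. The features $u_j/\|u_j\|_\infty$ are bounded by one, and $p^{2/q}\le e$. Thus $G_i=\nabla\ell_i(w^{(i)})$ satisfies $\|G_i\|_q^2\le4e\,\ell_i(w^{(i)})$.

Hölder's inequality and (B.1) give
$$w^T\vartheta^{(N+1)}-\tfrac12\|w\|_1^2\le\Psi(\vartheta^{(N+1)})\le-\mu\sum_iG_i^Tw^{(i)}+2eq\mu^2\sum_i\ell_i(w^{(i)}).$$
Insert $\vartheta^{(N+1)}=-\mu\sum_iG_i$, and use $\ell_i(w^{(i)})-\ell_i(w)\le G_i^T(w^{(i)}-w)$. This yields
$$(1-\gamma)\sum_i\ell_i(w^{(i)})\le\sum_i\ell_i(w)+eq\|w\|_1^2/\gamma.$$
The iterate $w^{(i)}$ is independent of observation $i$. Take expectations and apply Jensen's inequality. ∎

**Lemma 4.** *Under the conditions of Theorem 2, Algorithm 1 satisfies*
$$\mathbb E\big(|f_{-1}(X)-\tilde f(X)|-2B\big)_+^2\le C\eta_n.\tag{B.3}$$
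*Moreover, both versions satisfy $d\,\mathbb E[(f_{-1}-\hat f^I)^2\mathbf 1_I]\le Cv$ for every cell $I$.*

*Proof.* The parameters obey
$$sk/N\le L^{-4},\qquad sk^{-2m}+L^2s/N\le C\eta_n.$$
We use the elementary bounds $|H|\le Ck$, $\int H(y,y')^2dy'\le Ck$ and $\|f_j-\Pi f_j\|_\infty\le Ck^{-m}$.

Fix a set $S\subset\{2,\dots,p\}$ of size $s$ containing the active nuisance indices. By (2.1), the approximation error $b=\sum_{j\in S}(f_j-\Pi f_j)$ has $\|b\|_{P,2}^2\le C\eta_n$.

**Step 1: The sum over the true support.** Condition on the input $\tilde f$ of one update. Split the residual $r=Y-\tilde f(X)$ into $r'=[r]_B$ and $r''=r-r'$. Let $\eta=\mathbb E(r'')^2$, which is the risk of $\tilde f$ under $\ell^0$.

Since $\int H(y,y')dy'=0$, pairwise independence gives $\mathbb Eu_j=\Pi f_j$. Hence $u_j=\Pi f_j+\Delta_j'+\Delta_j''$. Here $\Delta'_j(y)$ and $\Delta''_j(y)$ are the centered batch averages of $H(y,X_j)r'$ and $H(y,X_j)r''$. Write $u_S,\Delta',\Delta''$ for the sums over $j\in S$. Then
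$$f_{-1}-u_S=b-\Delta'-\Delta''.\tag{B.4}$$

The symmetric kernel $H_S(x,x')=\sum_{j\in S}H(x_j,x_j')$ satisfies $|H_S|\le Csk$. By (2.1), it also satisfies $\mathbb EH_S(x,X)^2\le Csk$ for every $x$. Consequently,
$$\sup_x\mathbb E\Delta'(x)^2\le\frac{CB^2sk}N\le CL^{-3},\qquad\mathbb E\|\Delta''\|_{P,2}^2\le\frac{Csk}N\eta\le CL^{-4}\eta.\tag{B.5}$$
For the second bound, integrate $\mathbb E\Delta''(x)^2\le N^{-1}\mathbb E[H_S(x,X)^2(r'')^2]$ over $x$ first.

Bernstein's inequality gives $P(|\Delta'(x)|>B/2)\le2\exp(-cL^4)$. Since $|\Delta'|\le CBn$,
$$\sup_x\mathbb E(|\Delta'(x)|-B/2)_+^2\le n^{-2}.\tag{B.6}$$

**Step 2: The cost of the unknown support.** We have $u_S=u^{w^*}$ for a vector $w^*$ with $\|w^*\|_1=\sum_{j\in S\triangle\hat S}\|u_j\|_\infty$. The sets $S\setminus\hat S$ and $\hat S\setminus S$ have equal size, and $\Pi f_j=0$ off $S$. By the choice of $\hat S$,
$$\|w^*\|_1\le2\sum_{j\in\hat S\setminus S}\|u_j\|_\infty\le2s\max_j\|\Delta_j'+\Delta_j''\|_\infty .$$

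On $\mathcal V_k$, the supremum norm is at most $C$ times the maximum over $m$ equally spaced interior points per cell. The last maximum thus involves at most $pmk$ averages. Bernstein's inequality with a union bound controls the first part, and (B.2) controls the second:
$$\mathbb E\max_j\|\Delta_j'\|_\infty^2\le\frac{CB^2kL}N,\qquad\mathbb E\max_j\|\Delta_j''\|_\infty^2\le\frac{CLk^2\eta}N .$$
Since $q/\gamma\le CL^4$,
$$\frac{q\,\mathbb E\|w^*\|_1^2}{\gamma N}\le C\Big\{L^6\,\frac sN\,\frac{sk}N+L^5\Big(\frac{sk}N\Big)^2\eta\Big\}\le C(\eta_n+L^{-3}\eta).\tag{B.7}$$

**Step 3: Contraction.** By (B.4),
$$(|Y-u_S|-B)_+\le(|\xi|-B/2)_++(|\Delta'|-B/2)_++|b|+|\Delta''|.$$
By (A.1), (B.5) and (B.6), the expected $\ell^0$-risk of $u_S$ is at most $C(\eta_n+L^{-4}\eta)$.

Let $\eta^{(t)}$ be the expected $\ell^0$-risk after $t$ updates. Lemma 3 and (B.7) give
$$\eta^{(t+1)}\le C\eta_n+CL^{-3}\eta^{(t)}\le C\eta_n+\eta^{(t)}/3.$$
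Since $\eta^{(0)}\le\mathbb EY^2\le s+2\le3n$, it follows that $\eta^{(T)}\le C\eta_n$. Now (B.3) follows from (A.1) and
$$(|f_{-1}-\tilde f|-2B)_+\le(|Y-\tilde f|-B)_++(|\xi|-B)_+ .$$

**Step 4: The global version.** Any nonnegative function $F$ of $X_{-1}$ satisfies $d\,\mathbb E[F\mathbf 1_I]\le(\Lambda\wedge d)\,\mathbb EF$. Thus (B.3) gives
$$d\,\mathbb E[(f_{-1}-\tilde f)^2\mathbf 1_I]\le8B^2+C(\Lambda\wedge d)\eta_n\le Cv.$$

**Step 5: The local version.** By (2.1) and $\mathbb E[\varepsilon\mid X]=0$, the $\ell^I$-risk of a centered additive function $u$ equals
$$\mathbb E[\xi^2\mathbf 1_I]+\mathbb E[(f_{-1}-u)^2\mathbf 1_I].$$
The first term is at most $2/d$. In the last update, (B.4), (B.5) and Step 3 give
$$\mathbb E[(f_{-1}-u_S)^2\mathbf 1_I]\le C(L^{-3}/d+\eta_n).$$
The factor $1/d$ appears because the bound on $\Delta'$ in (B.5) holds at every $x$. Lemma 3 and (B.7) now yield
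$$(1-\gamma)\,\mathbb E[(f_{-1}-\hat f^I)^2\mathbf 1_I]\le2\gamma/d+C(L^{-3}/d+\eta_n)\le Cv/d.\qquad∎$$

## References

Bach, P., Klaassen, S., Kueck, J. and Spindler, M. (2020). Estimation and uniform inference in sparse high-dimensional additive models. arXiv:2004.01623, version of April 2024.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V., Newey, W. K. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* 110. arXiv:2105.15197.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning* 53.

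Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49. arXiv:1603.07632.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.

Lu, J., Kolar, M. and Liu, H. (2020). Kernel meets sieve: post-regularization confidence bands for sparse additive model. *J. Amer. Statist. Assoc.* 115. arXiv:1503.02978.

Matúš, F. and Flusser, J. (1993). Image representation via a finite Radon transform. *IEEE Trans. Pattern Anal. Mach. Intell.* 15.

Owen, A. B. (1992). Orthogonal arrays for computer experiments, integration and visualization. *Statist. Sinica* 2.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

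Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *Adv. Neural Inf. Process. Syst.* 23.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
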